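# On a Short Proof of the Robustness Bound for Latent-Based Watermarking

Claude

*Autonomous unpublished manuscript*

## Abstract

Yeh, Yu, Tsai, and Lu recently bounded the error with which a latent watermark is recovered from a perturbed image. The work behind their theorem lies in showing that the DDIM sampler with a minimum mean-squared error (MMSE) denoiser is invertible and in bounding its Lipschitz constants. In this paper, we give a short proof that computes no Jacobian and uses no inverse function theorem. After rescaling to unit noise, one application of Jensen's inequality shows that a DDIM step is onto and never decreases distances. Invertibility, the inversion bound, non-invariance, and the detection bound follow for every data distribution. We also recover the generation bound under the log-concavity asserted in the original proof, and show that it can fail otherwise. Finally, we show that the detection bound, with its original constants, survives this failure.

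## 1 Introduction

### 1.1 Background

A latent-based watermark is a pattern placed in the noise from which a diffusion model generates an image [2]. To test an image, the detector inverts the DDIM sampler [3] and compares the recovered noise with the pattern. The image may have been compressed, cropped, or rotated in the meantime. A robustness guarantee must therefore show that the altered image has a well-defined latent, and must bound how far this latent has moved.

### 1.2 Motivation

Yeh et al. [1] provide such a guarantee. Their main result is a detection bound (Theorem 3.5 there), together with the invertibility theorem that defines the detector (Theorem 3.1) and the Lipschitz bounds that supply its constants (Theorem 3.4). Their proof recasts DDIM as approximate message passing and differentiates the noisy density twice. It then identifies the Jacobian of the denoiser with a posterior covariance, bounds the spectrum of each step, and invokes a global inverse function theorem.

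The conclusions only compare two points at a time, and two Gaussian posteriors can be compared directly, since one is an exponential tilt of the other. This observation replaces the spectral analysis.

Our contributions are threefold:

1. We derive the theorems of [1] from a single lemma, whose proof consists of Jensen's inequality and one minimization.
2. We make their hypotheses explicit. The generation bound uses log-concavity, the schedule constants are Euclidean, and non-invariance of Fourier moduli is an almost-sure statement. Each restriction occurs in the original proofs, and we show by example that none can be dropped.
3. We give a second route to the detection bound that bypasses the generation bound and yields a sharper inequality.

## 2 Related Work

Tree-Ring [2] introduced watermarks in the Fourier transform of the initial noise, and RingID [4] refined the pattern. Yeh et al. [1] model such schemes as compositions of Lipschitz maps. They also examine them against the rotation, scaling, and translation (RST) invariants of Ó Ruanaidh and Pun [5]. We keep their model, and the triangle inequality that finishes the proof of Theorem 3.5 is theirs.

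Invertibility of a DDIM step has also been studied outside watermarking. Liang, Huang, and Chen [6, Lemma 6] show that the step is a diffeomorphism. Closest to our argument, Verbii [7] shows that inverting it is a strongly convex program for every data law. The function we minimize is that paper's potential, up to rescaling. Its convexity is obtained there from the second-order Tweedie identity, which expresses the Jacobian of the denoiser as a covariance. Lee [8, Sec. D.3] likewise uses the derivative formula for the conditional mean to invert the step on its image. Our proof does without this identity.

Another line of research concerns the denoiser itself. Gribonval [9] and Gribonval and Nikolova [10] show that it is a proximity operator, and hence the gradient of a convex function. Gribonval and Machart [11] show that the associated penalty is convex exactly when the noisy density is log-concave.

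Our individual tools are classical. The rescaling is the data-prediction form of DDIM [12], and the gradient formula is the first-order Tweedie identity [13]. The Jensen step is standard for exponential families [14], and the minimization is Moreau's proximal construction [15]. Our contribution is the shorter route obtained by combining them, and we prove each step that we use.

## 3 Robustness of Latent-Based Watermarking from One Inequality

We first fix notation in Sec. 3.1. We then treat invertibility in Sec. 3.2, non-invariance in Sec. 3.3, and the Lipschitz and detection bounds in Sec. 3.4. Theorems 3.1–3.5 carry the same numbers as in [1].

### 3.1 Notation

We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for an $\ell_p$ norm, $p\ge1$. The symbol $L_g$ denotes a Lipschitz constant of a map $g$. The Fourier and Fourier–Mellin transforms are $\mathscr F$ and $\mathscr F_{\mathscr M}$.

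The noise schedule satisfies $\alpha_0\in(0,1)$ and $\alpha_1,\dots,\alpha_T\in(0,1]$. The condition $\alpha_0<1$ is also needed in [1], where one divides by $\sqrt{1-\alpha_0}$. Put
$$
\bar\alpha_t=\prod_{j=0}^t\alpha_j,\qquad a_t=\sqrt{\bar\alpha_t},\qquad b_t=\sqrt{1-\bar\alpha_t},\qquad s_t=\frac{a_t}{b_t},
$$
so that $s_0\ge\dots\ge s_T>0$.

The data $X$ has an arbitrary law $\mu$ on $\mathbb R^n$, and $\epsilon\sim\mathcal N(0,\mathrm{Id})$ is independent of $X$. We denote the density of $a_tX+b_t\epsilon$ by $p_t$. The MMSE denoiser is the posterior mean
$$
D_t(x)=\mathbb E[X\mid a_tX+b_t\epsilon=x],
$$
defined at every $x$ by Bayes' formula.

### 3.2 Invertibility of the DDIM Reverse Process

The reverse process $f:x_T\mapsto x_0$ is the composition of the steps
$$
x_{t-1}=a_{t-1}D_t(x_t)+b_{t-1}\,\frac{x_t-a_tD_t(x_t)}{b_t},\qquad t=T,\dots,1. \tag{1}
$$

**Theorem 3.1.** *For every data law, $f$ is a bijection of $\mathbb R^n$.*

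The lemma behind this theorem is in Sec. A of the Appendix. All results of this section are deduced from it in Sec. B.

### 3.3 Lack of Perturbation Invariance

The map $\mathscr F_{\mathscr M}\circ\mathscr F$ can be read in two ways. As written in [1], it is a composition of invertible transforms. In the framework of [5], moduli are taken after each transform. We cover both readings.

**Theorem 3.2.** *Let $y=f^{-1}(x)$ and $y'=f^{-1}(x')$.*

*(a) If $x'\ne x$, then $Q(y')\ne Q(y)$ for every injective map $Q$. In particular, if an RST transformation changes $x$ into $x'\neq x$, then $[\mathscr F_{\mathscr M}\circ\mathscr F]y'\ne[\mathscr F_{\mathscr M}\circ\mathscr F]y$ for the invertible transforms.*

*(b) Let $Q:\mathbb R^n\to\mathbb C^m$ be Borel, with $Q(\lambda u)=\lambda Q(u)$ for all $u$ and all $\lambda>0$. Fix $x$ with $Q(y)\ne0$. If $x'$ is random and has a density, then $Q(y')\ne Q(y)$ almost surely.*

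Part (b) applies to discretized transforms, with or without moduli. It gives a precise form to the step in [1] that treats the discrepancy as random. For example, $x'$ may be an RST transform of $x$ plus Gaussian noise of any positive variance.

**Theorem 3.3.** *Neither $f$ nor $f^{-1}$ is invariant to any perturbation that changes its input.*

### 3.4 Maximum Perturbation and the Detection Bound

**Theorem 3.4.** *In the Euclidean norm, for every data law,*
$$
\text{Inversion:}\qquad L_{f^{-1}}\le\frac{b_T}{b_0}=\frac{\sqrt{1-\bar\alpha_T}}{\sqrt{1-\alpha_0}}.
$$
*If $p_1,\dots,p_T$ are log-concave, then also*
$$
\text{Generation:}\qquad L_f\le\frac{a_0}{a_T}=\frac{\sqrt{\alpha_0}}{\sqrt{\bar\alpha_T}}.
$$

Log-concavity is absent from the statement in [1], but it is asserted and used in the proof of Proposition B.1 there. By comparison of norms, both bounds hold in $\ell_p$ after multiplication by $n^{|1/2-1/p|}$.

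We now recall the watermarking model of [1]. The decoder $\mathcal G$ and the encoder $\mathcal E$ satisfy $\mathcal E\circ\mathcal G=\mathrm{Id}$. The mask $\mathcal M$ keeps a set of Fourier coordinates and sets the others to zero. Masks and watermarks are conjugate symmetric, so that the input of $f$ is real. Injection, generation, and detection are
$$
\begin{aligned}
\mathcal W(y,w)&=(\mathrm{Id}-\mathcal M)\mathscr Fy+w,\\
\mathbf F&=\mathcal G\circ f\circ\mathscr F^{-1}\circ\mathcal W,\\
\mathbf F^{-1}&=\mathcal M\circ\mathscr F\circ f^{-1}\circ\mathcal E.
\end{aligned}
$$
Given Lipschitz constants for these components in the norm $\|\cdot\|$, with $L_{\mathcal W}$ taken in the variable $w$, put
$$
L_{\mathbf F}=L_{\mathcal G}L_fL_{\mathscr F^{-1}}L_{\mathcal W},\qquad
L_{\mathbf F^{-1}}=L_{\mathcal E}L_{f^{-1}}L_{\mathscr F}L_{\mathcal M}.
$$
Let $\mathcal T$ be an image transformation with Lipschitz constant $L_{\mathcal T}$.

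**Theorem 3.5.** *Let $y\in\mathbb R^n$, $w=\mathcal Mw$, and $\|w-w'\|\le r$. Put $I=\mathbf F(y,w)$, $I'=\mathbf F(y,w')$, and $\hat w'=\mathbf F^{-1}(\mathcal T(I'))$. If $\|I-\mathcal T(I)\|\le L_{\mathbf F}r$, then*
$$
\|w-\hat w'\|\le L_{\mathbf F^{-1}}(1+L_{\mathcal T})L_{\mathbf F}\,r. \tag{2}
$$

Here the hypothesis concerns the single image $I$, whereas [1] imposes it on all watermarked images. When it is imposed on all of them, including $I'$, the generation bound is not needed.

**Proposition 3.6.** *Keep the notation of Theorem 3.5, with a mask that is neither empty nor full. Suppose that $\|J-\mathcal T(J)\|\le\delta$ for every image $J=\mathbf F(\tilde y,\tilde w)$ with $\tilde y\in\mathbb R^n$ and $\|w-\tilde w\|\le r$. Then*
$$
\|w-\hat w'\|\le r+L_{\mathbf F^{-1}}\,\delta. \tag{3}
$$
*In particular, take $p=2$, substitute the numbers $a_0/a_T$ and $b_T/b_0$ for $L_f$ and $L_{f^{-1}}$, and let $\delta=L_{\mathbf F}r$. Then Eq. (2) holds for every data law, even if $a_0/a_T$ is not a Lipschitz constant of $f$.*

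**Remark 3.7.** A detector with threshold $R$ therefore accepts $\mathcal T(I')$ whenever $\delta\le(R-r)/L_{\mathbf F^{-1}}$. This condition involves only the detection side of the scheme.

Table 1 compares our argument with the two closest proofs.

*Table 1: Ingredients used to invert a DDIM step and to control its inverse.*

| Ingredient | Yeh et al. [1] | Verbii [7] | This paper |
|---|:-:|:-:|:-:|
| First-order Tweedie identity | ✓ | ✓ | ✓ |
| Second-order (covariance) identity | ✓ | ✓ | × |
| Passage from a pointwise matrix bound to a global statement | ✓ | ✓ | × |
| Global inverse function theorem | ✓ | × | × |
| Minimization of a potential | × | ✓ | ✓ |
| Jensen's inequality | × | × | ✓ |

## 4 Examples

We now show that the restrictions in Theorems 3.2 and 3.4 cannot be removed. The proofs do not depend on this section. We use $K_t$, $S_t$, and $c_t$ from Eqs. (4) and (5) of the Appendix, and assume $\bar\alpha_T<\alpha_0$, so that some $c_t$ is positive.

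### 4.1 Effects of the Data Distribution

Let $X=\pm Ae_1$ with equal probabilities. Then $K_t(v)=\log\cosh(s_tA\langle v,e_1\rangle)$ up to a constant. Each $S_t$ fixes $0$, and its derivative there multiplies $e_1$ by $1+c_ts_t^2A^2$. For $A>1/s_T$ we obtain
$$
L_f\ge\frac{b_0}{b_T}\prod_{t=1}^T(1+c_ts_t^2A^2)>\frac{b_0}{b_T}\prod_{t=1}^T(1+c_t)=\frac{a_0}{a_T}.
$$
Thus the generation bound is false for general MMSE denoisers. Letting $A\to\infty$ shows that no bound depending only on the schedule can replace it. For $A=0$ we have $f=(b_0/b_T)\mathrm{Id}$, so the inversion bound is attained.

### 4.2 Effects of the Norm

Let $X=\xi\mathbf 1$, where $\xi$ is a standard normal scalar, and let $P=\mathbf 1\mathbf 1^\top/n$. Then $\nabla K_t(v)=\lambda_tPv$ with $\lambda_t=ns_t^2/(1+ns_t^2)$. Hence
$$
f^{-1}=\frac{b_T}{b_0}(\mathrm{Id}-\theta P),\qquad \theta=1-\prod_{t=1}^T(1+c_t\lambda_t)^{-1}\in(0,1).
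$$
Since $\|(\mathrm{Id}-\theta P)e_1\|_1=1+\theta(n-2)/n$, the constant $b_T/b_0$ fails in $\ell_1$ for $n\ge3$.

### 4.3 Effects of Taking Moduli

Let $X\sim\mathcal N(0,\mathrm{Id})$. Then $\nabla K_t(v)=a_t^2v$, and
$$
f^{-1}=\frac{b_T}{b_0}\prod_{t=1}^T(1+c_ta_t^2)^{-1}\,\mathrm{Id}.
$$
If $x'\ne x$ is a cyclic translate of $x$, then $y'$ is the same translate of $y$, and their Fourier moduli agree. So Theorem 3.2(b) has no deterministic version.

The proof of Theorem 3.3 in [1] passes through a claim that inversion enlarges distances by at least $b_T/b_0$ with high probability. The formula above shows that this can fail for $f^{-1}$. The claim is not part of the theorem, and we do not use it.

## 5 Conclusion and Limitations

In this paper, we reduced the robustness analysis of [1] to one fact: at unit noise, a DDIM step is onto and never decreases distances. This fact holds for every data law and needs no spectral analysis.

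As in [1], the results concern the exact MMSE denoiser, exact inversion, and an encoder that undoes the decoder. Trained networks need not have these properties. The generation bound is proved under log-concavity, since the unrestricted statement is false.

# Appendix

## A The DDIM Step at Unit Noise (Prerequisite of Sec. B)

Define
$$
K_t(v)=\log\int\exp\!\Big(s_t\langle v,x\rangle-\tfrac12s_t^2|x|^2\Big)\,d\mu(x). \tag{4}
$$
By Bayes' formula, the integrand divided by $e^{K_t(v)}$ is the density, with respect to $\mu$, of $X$ given $s_tX+\epsilon=v$. Write $\mathbb E_v$ for expectation under this posterior.

For $v$ in a bounded set, the integrand and each of its $v$-derivatives are bounded uniformly in $x$. Hence $K_t$ is smooth, and
$$
\nabla K_t(v)=s_t\,\mathbb E_vX=s_tD_t(b_tv).
$$
Put $v_t=x_t/b_t$. Dividing Eq. (1) by $b_{t-1}$ gives $v_{t-1}=v_t+(s_{t-1}-s_t)D_t(b_tv_t)$. Therefore
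$$
f(y)=b_0\,(S_1\circ\dots\circ S_T)(y/b_T),\qquad S_t=\mathrm{Id}+c_t\nabla K_t,\qquad c_t=\frac{s_{t-1}}{s_t}-1\ge0. \tag{5}
$$

**Lemma A.1.** *Each $S_t$ maps $\mathbb R^n$ onto $\mathbb R^n$, and $|S_t(u)-S_t(v)|\ge|u-v|$ for all $u,v$.*

*Proof.* We drop the index $t$. By Jensen's inequality,
$$
K(u)-K(v)=\log\mathbb E_v\,e^{s\langle u-v,X\rangle}\ \ge\ \langle u-v,\nabla K(v)\rangle. \tag{6}
$$
Adding the same inequality with $u$ and $v$ exchanged gives $\langle u-v,\nabla K(u)-\nabla K(v)\rangle\ge0$. Thus $\langle u-v,S(u)-S(v)\rangle\ge|u-v|^2$, and the distance bound follows from Cauchy–Schwarz.

By Eq. (6) with $v=0$, the function $K$ lies above an affine function. So, for any $z$, the function $u\mapsto\frac12|u-z|^2+cK(u)$ tends to infinity with $|u|$ and attains its minimum. At a minimizer its gradient $S(u)-z$ vanishes. ∎

## B Proofs of Theorems

**Proof of Theorem 3.1.** By Lemma A.1 and Eq. (5), $f$ is onto and
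$$
|f(y)-f(y')|\ge\frac{b_0}{b_T}\,|y-y'|. \tag{7}
$$
In particular, $f$ is injective. ∎

**Proof of Theorem 3.2.** Part (a) holds because $Q\circ f^{-1}$ is injective.

For (b), let $Z=\{u:Q(u)=Q(y)\}$. If $u$ and $\lambda u$ both lie in $Z$, with $\lambda>0$, then $\lambda Q(y)=Q(y)$, so $\lambda=1$. Thus $Z$ meets each ray from the origin at most once, and it has measure zero by polar coordinates. The smooth map $f$ sends null sets to null sets, so $\mathbb P(x'\in f(Z))=0$. ∎

**Proof of Theorem 3.3.** Both maps are injective by Theorem 3.1. ∎

**Proof of Theorem 3.4.** The inversion bound is Eq. (7).

For the generation bound, $K_t$ is convex by Eq. (6). Expanding the square in the Gaussian density gives
$$
\log p_t(b_tv)=K_t(v)-\tfrac12|v|^2+\text{const},
$$
which is concave by hypothesis. Hence $0\preceq\nabla^2K_t\preceq\mathrm{Id}$, so $\nabla K_t$ is $1$-Lipschitz and $S_t$ has Lipschitz constant $1+c_t=s_{t-1}/s_t$. By Eq. (5),
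$$
L_f\le\frac{b_0}{b_T}\cdot\frac{s_0}{s_T}=\frac{a_0}{a_T}.\qquad∎
$$

**Proof of Theorem 3.5.** Since $\mathcal E\circ\mathcal G=\mathrm{Id}$ and $\mathcal M$ is a projection, Theorem 3.1 gives $\mathbf F^{-1}(I)=\mathcal Mw=w$. Lipschitz constants multiply under composition, so $\|I-I'\|\le L_{\mathbf F}r$ and
$$
\|w-\hat w'\|\le L_{\mathbf F^{-1}}\big(\|I-\mathcal T(I)\|+\|\mathcal T(I)-\mathcal T(I')\|\big)\le L_{\mathbf F^{-1}}(1+L_{\mathcal T})L_{\mathbf F}\,r.\qquad∎
$$

**Proof of Proposition 3.6.** As above, $\mathbf F^{-1}(I')=\mathcal Mw'$. Hence
$$
\|w-\hat w'\|\le\|\mathcal M(w-w')\|+L_{\mathbf F^{-1}}\|I'-\mathcal T(I')\|\le r+L_{\mathbf F^{-1}}\delta,
$$
which is Eq. (3). The substitution of $b_T/b_0$ for $L_{f^{-1}}$ is valid by Eq. (7). To deduce Eq. (2), it remains to check that $L_{\mathbf F^{-1}}L_{\mathbf F}\ge1$ and $L_{\mathcal T}\ge1$.

The products $L_{\mathcal E}L_{\mathcal G}$ and $L_{\mathscr F}L_{\mathscr F^{-1}}$ are at least $1$, because the corresponding maps compose to the identity. We have $L_{\mathcal M}\ge1$ because $\mathcal M$ is a nonzero projection, and $L_{\mathcal W}\ge1$ because $\mathcal W$ is an isometry in $w$. Both schedule ratios are at least $1$. This proves the first inequality.

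For the second, the Lipschitz map $\mathscr F\circ f^{-1}\circ\mathcal E$ sends $\mathbf F(\tilde y,w)$ to $\mathcal W(\tilde y,w)$. The latter is unbounded in $\tilde y$ because the mask is not full, so the images $\mathbf F(\tilde y,w)$ form an unbounded set. Any two of them satisfy
$$
\|J-J'\|-2\delta\le\|\mathcal T(J)-\mathcal T(J')\|\le L_{\mathcal T}\|J-J'\|.
$$
Letting $\|J-J'\|\to\infty$ gives $L_{\mathcal T}\ge1$. ∎
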